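# Exact Sample-size Thresholds for Spatial Kendall's Tau Factor Analysis with Independent Infinite-variance Errors

Claude

*Autonomous unpublished manuscript*

The spatial Kendall's tau matrix estimates an elliptical factor model without moment conditions. We ask what it does when the idiosyncratic errors are instead independent across the $p$ series, with tail index $\alpha\in(0,2)$. The estimated loading space is asymptotically orthogonal to the true one until the sample size reaches a threshold, where the overlap jumps. The threshold has order $p^{2/\alpha-1}$ for $\alpha>1$ and $p^{4/\alpha-3}\log p$ for $\alpha\le1$. We find its exact constant, except at a countable set of indices where we give two-sided bounds, and we find the limiting overlap. For $\alpha\le1$ each loading direction is either recovered completely or missed completely. For $\alpha>1$ the jump is partial, and the threshold constant is discontinuous at $\alpha=4/3,6/5,8/7,\dots$. The estimated common components are consistent if and only if the errors have a finite mean and $n/p^{2/\alpha-1}\to\infty$. Classical principal components miss the loading space at every sample size.

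## 1 Introduction

A factor model for $p$ series observed on $n$ dates is usually fitted by principal component analysis (PCA), whose standard theory needs at least four moments (Bai, 2003). He, Kong, Yu and Zhang (2022) avoided this requirement with a robust two-step (RTS) procedure. It takes the loadings from the leading eigenvectors of the spatial Kendall's tau matrix of Choi and Marden (1998), and then finds the scores by least squares. When factors and errors are jointly elliptical, they obtain the squared loading error $O_p(n^{-1}+p^{-2})$. Ellipticity also underlies the earlier theory of Han and Liu (2018) and Fan, Liu and Wang (2018), and the later procedures of Ding and Zheng (2024) and Cen, Yan and Cho (2026).

In an elliptical model the heavy tails come from one scalar per date, and normalizing a vector cancels such a scalar. One simulation design of He et al. (2022) is of a different kind: every cell of the panel has its own independent $1.8$-stable error. RTS performs well there, which they interpret as insensitivity to the elliptical assumption. With Cauchy data, however, Qiu, Li and Yao (2025) observe numerically that the same matrix does not clearly reveal all the factors. For which tail indices and sample sizes does RTS work when the heavy tails are independent across cells?

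For one factor, our answer is the following. The overlap is the squared cosine between the true and estimated loading vectors.

| Tail index | Order of the threshold for $n$ | Overlap below it | Overlap just above it | Common components |
|---|---|---|---|---|
| $1<\alpha<2$ | $p^{2/\alpha-1}$ | $0$ | explicit, in $(0,1)$ | consistent iff $n\gg p^{2/\alpha-1}$ |
| $\alpha=1$ | $p\log p$ | $0$ | $1$ | never consistent |
| $0<\alpha<1$ | $p^{4/\alpha-3}\log p$ | $0$ | $1$ | never consistent |

There are three contributions. First, we show that RTS recovers the loadings from polynomially many observations at every tail index, whereas PCA never does. Second, we determine the thresholds with their constants. To our knowledge, neither the constants nor the orders were known. Third, we show that the full procedure does have a moment constraint in this model, namely a finite first moment.

The closest mathematical work concerns heavy-tailed sample correlation matrices. Heiny and Yao (2022) found their limiting spectral distribution, and Li, Lin, Liu, Xie and Zhao (2026) found staircase transitions of their extreme eigenvalues, driven by large entries. The steps in our threshold have a related cause. Our matrix, however, is a U-statistic with the signal inside its denominators, and our question concerns eigenvectors. In the usual spiked transition of Baik, Ben Arous and Péché (2005), the overlap grows continuously from zero. Bocchi, Biroli, Cammarota and Ricci-Tersenghi (2026) study other ensembles in which it jumps.

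We borrow three techniques. The use of matrix concentration for Kendall's tau follows Han and Liu (2018). The comparison of a top eigenvalue with the largest diagonal entry follows Bandeira's (2018) treatment of random Laplacians. The reduction of outliers to a finite-dimensional equation follows Benaych-Georges and Nadakuditi (2012).

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. Order symbols for matrices refer to the spectral norm. Limits are taken as $p\to\infty$ with $n=n(p)\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ may change between occurrences.

Section 2 defines the estimator and the limiting quantities, and Section 3 states the results. Section 4 compares them with the simulation mentioned above. Section 5 discusses what remains open, and the Appendix contains the proofs.

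## 2 Methodology

### 2.1 The model and the two-step estimator

We observe
$$y_t=Lf_t+\epsilon_t\in\mathbb R^p,\qquad t=1,\dots,n,$$
where $L$ is a deterministic $p\times m$ matrix and $m$ is fixed and known. With $h(x)=xx^\top/\|x\|^2$, the sample spatial Kendall's tau matrix is
$$\hat K=\binom n2^{-1}\sum_{s<t}h(y_s-y_t).$$
Let $\hat\xi_1,\hat\xi_2,\dots$ be its orthonormal eigenvectors in decreasing order of eigenvalue, chosen as functions of $\hat K$. RTS sets $\hat L=\sqrt p\,(\hat\xi_1,\dots,\hat\xi_m)$ and $\hat f_t=\hat L^\top y_t/p$.

Let $P$ and $\hat P$ be the orthogonal projections onto the column spaces of $L$ and $\hat L$. We study the overlap
$$\Omega=\operatorname{Tr}(\hat PP)\in[0,m].$$
The distance reported by He et al. (2022) is $\mathcal D=(1-\Omega/m)^{1/2}$.

### 2.2 Functionals of a positive stable law

Put $\beta=\alpha/2$. Let $S,S'$ be independent positive stable variables with Laplace transform $e^{-s^\beta}$. Their Lévy measure is $\nu(dx)=\beta x^{-1-\beta}dx/\Gamma(1-\beta)$. Define
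$$w(r)=E\frac{2}{r+S'}=2\int_0^\infty e^{-sr-s^\beta}ds,\qquad \phi(r)=rw(r).$$
Then $w(r)\asymp(1+r)^{-1}$ on $[0,\infty)$, and $\phi$ increases from $0$ to $2$.

For $\alpha\le1$ we need
$$\Psi(\tau)=\int_0^\infty E\big[e^{\tau xw(x+S)}-1-\tau xw(x+S)\big]\nu(dx),\qquad \Psi^*(b)=\sup_\tau\{\tau b-\Psi(\tau)\}.$$
Since $xw(x+S)\le C\min(1,x)$, the function $\Psi$ is finite and smooth. On $[0,\infty)$, $\Psi^*$ increases continuously and strictly from $0$ to $\infty$. The integral formula for $w$, together with $\int x^2e^{-sx}\nu(dx)=\beta(1-\beta)s^{\beta-2}$, gives
$$c_\alpha:=Ew(S)=2^{1-2/\alpha}\Gamma(1+2/\alpha),\qquad v_\alpha:=\Psi''(0)=\int_0^1\frac{(4-2\alpha)\,du}{1+u^\beta+(1-u)^\beta}.$$
In particular $c_1=1$.

For $\alpha>1$ we need
$$T(z)=E\frac{w(S)}{z-\phi(S)},\qquad \omega(z)=\frac{T(z)}{-zT'(z)},\qquad z\ge2 .$$
We have $2-\phi(r)=2E[S'/(r+S')]\ge\mathbb P(S'>r)\ge c(1+r)^{-\beta}$. Hence $w(S)/\{2-\phi(S)\}^2\le C(1+S)^{2\beta-1}$, which is integrable because $2\beta-1<\beta$. Thus $T(2)$ and $T'(2)$ are finite, $T$ decreases strictly to zero, and
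$$1-2/z<\omega(z)<1\qquad\text{for all }z\ge2. \tag{2.1}$$

## 3 Theoretical results

**Assumption A.** The $\epsilon_{it}$ are i.i.d. from a fixed symmetric law with a bounded density. For some $\sigma>0$ and $0<\alpha<2$,
$$\mathbb P(|\epsilon_{it}|>x)\sim\frac{(\sigma/x)^{\alpha}}{\Gamma(1-\alpha/2)},\qquad x\to\infty .$$

**Assumption B.** The $f_t$ are i.i.d. from a fixed law with mean zero and covariance $I_m$, and are independent of the errors.

**Assumption C.** $\Lambda_p:=L^\top L/(p\sigma^2)\to\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_m)$, where $\ell_1\ge\dots\ge\ell_m>0$.

Assumption A covers symmetric stable errors and Student errors with fewer than two degrees of freedom. Assumption C says that the factors are strong. A fixed rotation of the factors makes the limit diagonal, and ties are allowed. The three assumptions are in force throughout. Define
$$n_\alpha=\begin{cases}p^{4/\alpha-3}\log p,&0<\alpha\le1,\\ p^{2/\alpha-1},&1<\alpha<2.\end{cases}$$

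When the errors have no mean, recovery is all-or-nothing for each factor.

**Theorem 3.1.** *Let $\alpha\le1$ and $n/n_\alpha\to\kappa\in[0,\infty]$. Put*
$$\kappa_j=\frac{2v_\alpha}{c_\alpha^2\ell_j^2}\ \text{ if }\alpha<1,\qquad \kappa_j=\frac1{\Psi^*(\ell_j)}\ \text{ if }\alpha=1 .$$
*If $\kappa\notin\{\kappa_1,\dots,\kappa_m\}$, then $\Omega\xrightarrow{p}\#\{j:\kappa>\kappa_j\}$.*

For $\alpha>1$, set
$$q=\frac{\alpha}{2\alpha-2},\qquad k=\lfloor q\rfloor,\qquad k_-=\lceil q\rceil-1 .$$
Then $k_-=k$ unless $\alpha\in\{4/3,6/5,8/7,\dots\}$.

**Theorem 3.2.** *Let $\alpha>1$ and $n/n_\alpha\to\kappa\in[0,\infty)$. Suppose that no $\kappa\ell_j$ lies in $[1/T(2k_-),\,1/T(2k)]$, which is a single point when $k_-=k$. Then*
$$\Omega\xrightarrow{p}\sum_{j:\ \kappa\ell_jT(2k)>1}\omega(z_j),$$
*where $z_j>2k$ is the solution of $\kappa\ell_jT(z_j)=1$. For every finite $\kappa$, including the excluded values, there is $c>0$ with $\Omega\le m-c$ w.h.p.*

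When $k_-=k$, factor $j$ therefore appears at $n\sim p^{2/\alpha-1}/\{\ell_jT(2k)\}$. Its contribution jumps there from $0$ to $\omega(2k)$, which exceeds $1-1/k$ by (2.1).

The integer $k$ comes from a birthday problem. A date dominated by one very large error adds about $2/n$ to one diagonal entry of $\hat K$. When $n\asymp n_\alpha$ and $q$ is not an integer, some series receive $k$ such errors and none receives more. The factor has to compete with these series.

The next result gives the rate beyond the threshold and settles the second step of RTS.

**Theorem 3.3.** *(i) If $n/n_\alpha\to\infty$, then*
$$\mathcal D^2=O_p\Big(\frac{p^{2/\alpha-1}+p^{4/\alpha-3}}{n}+\frac1{p^2}\Big).$$
*(ii) Suppose that the entries of $L$ are uniformly bounded, and fix $t$. Then $p^{-1}\|\hat L\hat f_t-Lf_t\|^2\xrightarrow{p}0$ if and only if $\alpha>1$ and $n/p^{2/\alpha-1}\to\infty$.*

Formally setting $\alpha=2$ in (i) gives the rate of He et al. (2022). For $n\asymp p$, the loading space is estimated consistently if $\alpha>1$, while $\Omega\to0$ if $\alpha\le1$. Independent Cauchy errors thus defeat the estimator in a regime where jointly Cauchy factors and errors do not. It still improves on PCA.

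**Proposition 3.4.** *If $\hat K$ is replaced by $n^{-1}\sum_ty_ty_t^\top$, then $\Omega\xrightarrow p0$ for every $\alpha\in(0,2)$ and every sequence $n\to\infty$.*

## 4 Comparison with a simulation study

Scenario A(iv) of He et al. (2022) has three Gaussian factors, standard normal loadings and unit-scale stable errors with $\alpha=1.8$. Here $\sigma^\alpha=2\Gamma(\alpha)/\Gamma(\alpha/2)$, so every $\ell_j$ equals $\sigma^{-2}\approx0.539$. Expanding $T$ at infinity gives
$$1-\omega(z_j)=\frac{E[Sw(S)^2]}{c_\alpha^2\,\kappa\ell_j}+O(\kappa^{-2}),\qquad E[Sw(S)^2]=\int_0^1\frac{4\Gamma(1+1/\beta)\,du}{\{1+u^\beta+(1-u)^\beta\}^{1+1/\beta}} .$$
With $c_\alpha\approx0.974$ and $E[Sw(S)^2]\approx0.92$, the leading term predicts $\mathcal D^2\approx1.80\,p^{1/9}/n$. We ran no new simulation. The last row below is from their Table 1.

| $(p,n)$ | (150,100) | (250,100) | (250,150) | (250,200) |
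|---|---|---|---|---|
| Predicted $\mathcal D$ | 0.18 | 0.18 | 0.15 | 0.13 |
| Reported average $\mathcal D$ | 0.19 | 0.19 | 0.16 | 0.14 |

The prediction has no fitted parameter. Since $n_\alpha=p^{1/9}<2$ in these designs, they lie far above the threshold.

## 5 Discussion

With independent heavy tails, the spurious eigenvalues of the spatial Kendall's tau matrix come from series that happen to receive unusually many large errors. The resulting thresholds belong to this estimator. They are not lower bounds for methods that act on individual cells, such as the quantile factor analysis of Chen, Dolado and Gonzalo (2021).

We do not determine the overlap exactly at a threshold, or inside the windows excluded in Theorem 3.2 when $\alpha\in\{4/3,6/5,\dots\}$. The proofs also use the symmetry and common law of the errors. Unequal scales would change the diagonal of the population matrix and need a separate analysis.

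## Appendix: Proofs of Main Theorems

Put $\theta=p^{1-2/\alpha}$, $V=L(L^\top L)^{-1/2}$, $Q=I-P$ and $\hat Q=I-\hat P$. Rescaling the data does not change $\hat K$, so we work with
$$x_t=e_t+g_t,\qquad e_t=\frac{\epsilon_t}{\sigma p^{1/\alpha}},\qquad g_t=\sqrt\theta\,V\Lambda_p^{1/2}f_t .$$
Let $R_t=\|e_t\|^2$, $u_t=e_t/\|e_t\|$ and $\Delta=\{\log p/(np)\}^{1/2}$. For a matrix kernel $H$ that is symmetric in two dates, let $U(H)=\binom n2^{-1}\sum_{s<t}H_{st}$. An average of matrices $A_t$ is the case $H_{st}=(A_s+A_t)/2$. We use two facts repeatedly.

**Symmetry.** The law of $e_t$ is invariant under signed permutation matrices $O$. Call a random matrix $A$ *equivariant* if it becomes $OAO^\top$ when every $e_t$ is replaced by $Oe_t$. Then $EA=p^{-1}(E\operatorname{Tr}A)I$, also conditionally on the factors.

**Counting.** Multinomial vectors, uniform permutations of a fixed vector, and independent sums of these are negatively associated (Joag-Dev and Proschan, 1983). For such a vector, the number of coordinates exceeding a level has variance at most its mean. It therefore diverges in probability whenever its mean diverges.

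We first prove six lemmas.

**Lemma A.1.** *We have $R_1\Rightarrow S$ and $\|e_1-e_2\|^2\Rightarrow S+S'$. Each negative moment of either variable is bounded for large $p$. For all $\delta>0$,*
$$p\,\mathbb P(|e_{11}|>\delta)\le C\delta^{-\alpha},\qquad pE[e_{11}^2;|e_{11}|\le\delta]\le C\delta^{2-\alpha}. \tag{A.1}$$

*Proof.* Assumption A gives (A.1) and $p\,\mathbb P(e_{11}^2>x)\to\nu(x,\infty)$. The stable limit theorem gives $R_1\Rightarrow S$, and the second limit follows from $E(u_1^\top u_2)^2=1/p$.

Let $\zeta$ be $\epsilon_{11}/\sigma$ or $(\epsilon_{11}-\epsilon_{12})/\sigma$. Its tail gives $Ee^{-s\zeta^2}\le1-c\min(1,s^\beta)$, and its bounded density gives $Ee^{-s\zeta^2}\le Cs^{-1/2}$. With a smaller $c$, these imply $Ee^{-s\zeta^2}\le(1+cs^\beta)^{-1/2}$ for all $s>0$. The Laplace transform of either squared norm is thus at most $(1+cs^\beta/p)^{-p/2}$, which decreases in $p$. Now apply $EX^{-a}=\Gamma(a)^{-1}\int_0^\infty s^{a-1}Ee^{-sX}ds$. ∎

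By independence, it follows that
$$\frac{\|g_1\|^2}{\theta R_1}\quad\text{and}\quad\frac{\|g_1-g_2\|^2}{\theta\|e_1-e_2\|^2}\quad\text{are uniformly integrable for large }p. \tag{A.2}$$

**Lemma A.2.** *Let $\bar n=\lfloor n/2\rfloor$.*

*(i) $E\|U(H)-EH\|_F^2\le E\|H\|_F^2/\bar n$.*

*(ii) If $H$ is a symmetric $p\times p$ matrix with $\|H\|\le b$ and $\|EH^2\|\le\eta/p$, then*
$$\mathbb P\{\|U(H)-EH\|>x\}\le2p\exp\Big\{-\frac{\bar nx}{4b}\log\Big(1+\frac{2bpx}\eta\Big)\Big\}.$$

*(iii) Let $n\ge cp\log p$ and fix $b,\varepsilon>0$. If $\eta$ is a small enough constant, any kernel as in (ii) satisfies $\|U(H)-EH\|\le\varepsilon\Delta$ w.h.p.*

For an equivariant kernel, the condition on $EH^2$ reads $E\|H\|_F^2\le\eta$.

*Proof.* By Hoeffding (1963), $U(H)$ is an average, over permutations of the dates, of means of $\bar n$ independent copies of $H$. Convexity gives (i).

For independent centered symmetric matrices with $\|X_i\|\le a$ and $\|\sum EX_i^2\|\le v$, Tropp (2012, Theorem 6.1 and its proof) shows that
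$$E\operatorname{Tr}e^{\tau\sum X_i}\le p\exp\{v(e^{\tau a}-1-\tau a)/a^2\},\qquad\tau>0.$$
The trace exponential is convex, so this bound passes to $\pm\bar n\{U(H)-EH\}$ with $a=2b$ and $v=\bar n\eta/p$. Optimizing Markov's inequality and using $(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$ gives (ii).

In (iii), $p\Delta$ is bounded. By concavity of the logarithm, the bound in (ii) at $x=\varepsilon\Delta$ is at most $2p\exp\{-c\varepsilon\log(1+c\varepsilon/\eta)\log p\}$. ∎

**Lemma A.3.** *Let $K=E\hat K$. There are matrices $\Lambda_p'\to c_\alpha\Lambda$ such that*
$$K=\frac Ip+\theta V\Lambda_p'V^\top+O\Big(\frac\theta p\Big),\qquad \|(\hat K-K)V\|_F^2=O_p\Big(\frac{\theta+1/p}{n}\Big).$$

*Proof.* Write $e=e_1-e_2$, $g=g_1-g_2$, $x=e+g$, $N=\|e\|^2+\|g\|^2$ and $b=e^\top g$. Since $\|x\|^2=N+2b$,
$$h(x)=\frac{xx^\top}N-\frac{2b\,xx^\top}{N^2}+\frac{4b^2}{N^2}h(x).$$
By symmetry of $e$ given $g$, the first two terms have means
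$$\frac1p\Big(1-E\frac{\|g\|^2}N\Big)I+E\frac{gg^\top}N\qquad\text{and}\qquad-\frac4pE\frac{\|e\|^2gg^\top}{N^2}.$$
The mean of the third has norm at most $4p^{-1}E(\|e\|^2\|g\|^2/N^2)$. By (A.2), $K=I/p+E(gg^\top/N)+O(\theta/p)$. By Lemma A.1, $E(N^{-1}\mid f_1,f_2)$ converges boundedly to $E(S+S')^{-1}=c_\alpha/2$. Since $f_1-f_2$ has covariance $2I_m$, the first claim follows.

The second claim is Lemma A.2(i), because $E\|h(x)V\|_F^2=\operatorname{Tr}(V^\top KV)$. ∎

Fix a level $\tau_0>1$. Say that date $t$ *hits* series $i$ if
$$|e_{it}|>\tau_0,\qquad\sum_{i'\ne i}e_{i't}^2\le1,\qquad\|g_t\|\le1 .$$
This event has probability $\pi_p\asymp1/p$. A date hits at most one series, so the hit counts $N_1,\dots,N_p$ are coordinates of a multinomial vector.

**Lemma A.4.** *(i) If $n/n_\alpha\to\infty$, then $\|\hat QV\|_F^2=O_p\{(n\theta)^{-1}+(np\theta^2)^{-1}+p^{-2}\}=o_p(1)$.*

*(ii) If $n/n_\alpha\to0$ and $n=o(p\log p)$, then $\Omega\xrightarrow p0$.*

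*Proof.* (i) In both ranges of $\alpha$ we have $n\theta\to\infty$, $np\theta^2\to\infty$ and
$$n\theta\log(1+\varepsilon p\theta)/\log p\to\infty\quad\text{for each }\varepsilon>0. \tag{A.3}$$
The kernel $H=Qh(x_1-x_2)Q$ has $\|EH^2\|\le\|QKQ\|\le2/p$. Lemma A.2(ii) and (A.3) give $Q(\hat K-K)Q=o_p(\theta)$. With Lemma A.3,
$$\hat K-I/p=\theta V\Lambda_p'V^\top+\mathcal E,\qquad\|\mathcal E\|=o_p(\theta),\qquad\|\mathcal EV\|_F^2=O_p\Big(\frac{\theta+1/p}n+\frac{\theta^2}{p^2}\Big).$$
Weyl's inequality gives $\|(\hat K-I/p)\hat Q\|\le\|\mathcal E\|$. Since $\theta\hat QV\Lambda_p'=(\hat K-I/p)\hat QV-\hat Q\mathcal EV$, we obtain $\{c\theta-o_p(\theta)\}\|\hat QV\|_F\le\|\mathcal EV\|_F$, as required.

(ii) For $j\le m$, the eigenvector equation and Lemma A.3 give
$$\|V^\top\hat\xi_j\|\le\frac{O_p\big(\theta+\sqrt{(\theta+1/p)/n}\,\big)}{\lambda_m(\hat K)-1/p} \tag{A.4}$$
whenever the denominator is positive.

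Choose $C_1$ so that w.h.p. at least half of the dates $s$ have $\|x_s\|\le C_1$. Choose $\tau_0>C_1+1$ so large that, for any such $s$ and any $t$ hitting $i$, the direction of $x_t-x_s$ is within $1/(2\sqrt m)$ of the $i$th coordinate vector, up to sign. Suppose that $m$ series have at least $r$ hits each. A unit vector $a$ supported on them has a coordinate of modulus at least $m^{-1/2}$. At least $rn/2$ pairs then satisfy $a^\top h(x_s-x_t)a\ge1/(4m)$. Hence $\lambda_m(\hat K)\ge r/(4mn)$.

By passing to subsequences, there are two cases. If $n/p\to0$, then $n\theta\to0$ and the numerator in (A.4) is $o_p(1/n)$. Since $p\,\mathbb P(N_1\ge1)\asymp n$, counting allows $r=1$, which suffices.

Otherwise $\alpha\le1$ and $cp\le n=o(p\log p)$, and the numerator is $O_p(1/p)$. For any fixed $A$ and $r=\lceil An/p\rceil$,
$$\mathbb P(N_1\ge r)\ge(n\pi_p/r)^r(1-\pi_p)^n\ge e^{-C_An/p}=p^{-o(1)} .$$
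Counting gives $p\lambda_m(\hat K)\xrightarrow p\infty$, and (A.4) again suffices. ∎

Define $a_t=w(R_t)^{1/2}e_t$, so that $\|a_t\|^2\le2$, and put
$$d_i=\frac1n\sum_t(a_{it}^2-Ea_{it}^2),\qquad D=\operatorname{diag}(d_1,\dots,d_p).$$

**Lemma A.5.** *If $\alpha\le1$ and $n\ge cp\log p$, then $\hat K-K=D+o_p(\Delta)$.*

*Proof. Step 1: removing the signal.* Use $e,g,x$ from the proof of Lemma A.3, and let $\hat K_0$ be the Kendall matrix of the $e_t$. Since $\theta\le1/p$, both $(\hat K-K)V$ and $(\hat K_0-I/p)V$ are $O_p\{(np)^{-1/2}\}=o_p(\Delta)$.

For the remaining block, let $H=Q\{h(x)-h(e)\}Q$ and $\gamma=\|g\|/\|e\|$. We have $\|H\|\le1$ and $Qg=0$. On $\{\gamma\le1/4\}$ this gives $H^2\preceq16\gamma^2Qh(e)Q$, and the right side has mean $O(\theta/p)$ by symmetry. Also $\mathbb P(\gamma>1/4)=o(\theta)$ by (A.2). Hence $\|EH^2\|=o(1/p)$, and Lemma A.2(iii) yields
$$\hat K-K=\hat K_0-I/p+o_p(\Delta).$$

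*Step 2: linearizing.* Let $H^0=ee^\top/(R_1+R_2)$. The kernel $h(e)-H^0$ is equivariant and has Frobenius norm at most $|u_1^\top u_2|$. By Lemma A.2(iii), we may replace $\hat K_0-I/p$ by $U(H^0)-EH^0$.

Since $\|H^0\|_F\le2$, the degenerate part of the Hoeffding decomposition has Frobenius norm $O_p(1/n)=o_p(\Delta)$. The linear part is the centered average of copies of
$$2E(H^0\mid e_1)=w_p(R_1)e_1e_1^\top+p^{-1}\psi_p(R_1)I,$$
where $w_p(r)=E\{2/(r+R_2)\}$ and $0\le\psi_p\le2$. The second term contributes $O_p(p^{-1}n^{-1/2})=o_p(\Delta)$.

Moreover, $w_p\to w$ locally uniformly on $(0,\infty)$. The equivariant matrix $\{w_p(R_1)-w(R_1)\}e_1e_1^\top$ is therefore bounded and tends to zero in probability, in Frobenius norm. Lemma A.2(iii) gives
$$\hat K-K=\frac1n\sum_t(a_ta_t^\top-Ea_ta_t^\top)+o_p(\Delta).$$

*Step 3: the off-diagonal part.* Let $a_t'$ keep the $r$ entries of $a_t$ of largest modulus. By (A.1) and boundedness of $w$, for every $\delta>0$,
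$$E\|a_t-a_t'\|^2\le C\delta^{2-\alpha}+C\delta^{-\alpha}/r .$$
The off-diagonal part of $a_ta_t^\top-a_t'a_t'^\top$ is centered, bounded and equivariant. Given $\varepsilon$, Lemma A.2(iii) thus provides a fixed $r$ for which its average has norm at most $\varepsilon\Delta$ w.h.p.

Split the off-diagonal part of $\sum_ta_t'a_t'^\top$ into $\binom r2$ matrices, one for each pair of ranks. In any one of them, each date contributes a coefficient of modulus at most one at a uniformly chosen pair of positions $(i,i'),(i',i)$. Given all the moduli $|e_{it}|$, these coefficients have independent symmetric signs. By Jensen's inequality, the conditional expected norm is at most $\sqrt{\pi/2}$ times its value with the signs replaced by standard Gaussians.

For a symmetric $p\times p$ matrix $X$ with independent centered Gaussian entries, Bandeira and van Handel (2016, Theorem 1.1) prove
$$E\|X\|\le C\max_i\Big(\sum_jEX_{ij}^2\Big)^{1/2}+C\max_{i,j}(EX_{ij}^2)^{1/2}\sqrt{\log p}.$$
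The number of dates using a given row is binomial with mean $2n/p\ge c\log p$, so its maximum over rows is $O_p(n/p)$. With $s=\lceil n/(p\log p)\rceil+2$, the probability that some pair of positions is used at least $s$ times is at most
$$p^2\{Cn/(p^2s)\}^s\le p^2(C\log p/p)^3\to0.$$
Each of the $\binom r2$ matrices therefore has norm $O_p(\sqrt{n/p})=o_p(n\Delta)$. As $\varepsilon$ is arbitrary, the lemma follows. ∎

For $\rho>0$ let $\Psi_\rho(\tau)=\Psi(\rho\tau)/\rho^2$, and let $\Psi_0(\tau)=v_\alpha\tau^2/2$. Their conjugates are $\Psi_\rho^*(b)=\Psi^*(\rho b)/\rho^2$ and $\Psi_0^*(b)=b^2/(2v_\alpha)$. Let $b_\rho>0$ solve $\Psi_\rho^*(b_\rho)=1$.

**Lemma A.6.** *If $\rho_p:=p\Delta\to\rho\in[0,\infty)$, then for each fixed $j$ we have $\lambda_j(D)/\Delta\xrightarrow pb_\rho$.*

*Proof.* Let $\mathcal G$ be generated by the unordered values of each vector $(a_{it}^2)_{i\le p}$. Given $\mathcal G$, these vectors are independent uniform permutations. Put $\bar a_t=\|a_t\|^2/p\le2/p$ and $\tilde d_i=n^{-1}\sum_t(a_{it}^2-\bar a_t)$. The difference $d_i-\tilde d_i$ does not depend on $i$ and is $O_p(p^{-1}n^{-1/2})=o_p(\Delta)$.

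Fix $\tau\in\mathbb R$. Let $s=\tau\rho_p$ and $\zeta_t=\sum_i(e^{sa_{it}^2}-1-sa_{it}^2)\in[0,Cs^2]$. Then
$$\log E\big[e^{s(a_{1t}^2-\bar a_t)}\mid\mathcal G\big]=\log(1+s\bar a_t+\zeta_t/p)-s\bar a_t=\zeta_t/p+O(s^2/p^2).$$
Since $\log p/(n\Delta)=\rho_p$ and $p\log p=n\rho_p^2$,
$$\frac1{\log p}\log E\big[e^{\tau(\log p)\tilde d_1/\Delta}\mid\mathcal G\big]=\frac1n\sum_t\frac{\zeta_t}{\rho_p^2}+O(1/p). \tag{A.5}$$

The summands are bounded and i.i.d. To find their mean, write $a_{11}^2=Xw(X+R')$, where $X=e_{11}^2$ and $R'=R_1-X\Rightarrow S$ are independent. The measures $p\,\mathbb P(X\in\cdot)$ converge weakly to $\nu$ on each $[\delta,\infty)$. By (A.1), the contribution of $X<\delta$ is uniformly small as $\delta\to0$. Hence $E\zeta_1/\rho_p^2\to\Psi_\rho(\tau)$, and (A.5) converges in probability to $\Psi_\rho(\tau)$.

Every subsequence has a further subsequence along which this convergence holds almost surely for all rational $\tau$, and hence for all $\tau$ by convexity. The limit is finite and differentiable. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives, along that subsequence,
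$$\mathbb P(\tilde d_1>b\Delta\mid\mathcal G)=p^{-\Psi_\rho^*(b)+o(1)},\qquad b>0 .$$
For $b>b_\rho$, a union bound shows that w.h.p. no $\tilde d_i$ exceeds $b\Delta$. For $0<b<b_\rho$, conditional counting shows that the number exceeding it diverges. ∎

### Proof of Theorem 3.1

Lemma A.4 covers $\kappa=\infty$, and also $\kappa=0$ with $n=o(p\log p)$. Passing to subsequences, we may assume $\kappa<\infty$ and $p\Delta\to\rho<\infty$.

We have $\theta^2/\Delta^2=n/n_\alpha\to\kappa$. Also $E\|DV\|_F^2=m\operatorname{Var}(d_1)=O\{1/(np)\}$, so $D=QDQ+o_p(\Delta)$. Lemmas A.3 and A.5 give
$$\Delta^{-1}(\hat K-I/p)=\sqrt\kappa\,c_\alpha V\Lambda V^\top+\Delta^{-1}QDQ+o_p(1).$$
The two matrices on the right act on orthogonal subspaces. By Lemma A.6, the $m$ largest eigenvalues of the second tend to $b_\rho$.

Suppose that no $\sqrt\kappa\,c_\alpha\ell_j$ equals $b_\rho$ and that exactly $r$ of them exceed it. Let $\mu_j$ be the $j$th eigenvalue of the left side. By Weyl's inequality, $\mu_j$ tends to $\sqrt\kappa\,c_\alpha\ell_j$ for $j\le r$, and to $b_\rho$ for $r<j\le m$. The eigenvector equation gives
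$$(\mu_jI-QDQ/\Delta)Q\hat\xi_j=o_p(1),\qquad(\mu_jI_m-\sqrt\kappa\,c_\alpha\Lambda)V^\top\hat\xi_j=o_p(1).$$
The first relation forces $Q\hat\xi_j=o_p(1)$ for $j\le r$. The second forces $V^\top\hat\xi_j=o_p(1)$ for $r<j\le m$. Hence $\Omega\xrightarrow pr$.

It remains to identify $r$. If $\kappa=0$, then $r=0$. If $\kappa>0$ and $\alpha<1$, then $\rho=0$ and $b_0=\sqrt{2v_\alpha}$. If $\kappa>0$ and $\alpha=1$, then $\rho=\kappa^{-1/2}$ and $\Psi_\rho^*(\sqrt\kappa\,\ell_j)=\kappa\Psi^*(\ell_j)$. In both cases $\sqrt\kappa\,c_\alpha\ell_j-b_\rho$ has the sign of $\kappa-\kappa_j$. ∎

### Proof of Theorem 3.2

Lemma A.4(ii) covers $\kappa=0$. Assume $n\theta\to\kappa\in(0,\infty)$, so that $n/p\asymp p^{-1/q}$. Steps 1–4 hold for every such $\kappa$.

*Step 1: large errors form small clusters.* Let $\delta=p^{-\varepsilon}$ for a small fixed $\varepsilon>0$. Write $e_t=e_t^++e_t^-$, where $e_t^+$ keeps the entries of modulus above $\delta$. Join two dates if the supports of their vectors $e^+$ meet.

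By (A.1) and the binomial Chernoff bound, w.h.p. every support has size at most $s_0=C\delta^{-\alpha}$. Given their sizes, the supports are independent uniform subsets. Removing leaves one at a time shows that a given tree with $j$ edges is then present with conditional probability at most $(s_0^2/p)^j$. For small $\varepsilon$,
$$n^{k+1}(s_0^2/p)^k=O\big(p^{1-(k+1)/q+2\alpha k\varepsilon}\big)\to0,\qquad n^2s_0^2/p=o(n).$$
Thus the graph has $o_p(n)$ edges, and w.h.p. every component has at most $k$ dates.

The matrix with rows $e_t^{-\top}$ has independent centered entries, bounded by $\delta$ and with variances at most $C\delta^{2-\alpha}/p$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), its norm is
$$O_p\big(\sqrt{\delta^{2-\alpha}\log p}+\delta\log p\big)=O_p(p^{-c}).$$
Lemma A.1 gives $\max_tR_t^{-1}=O_p(p^\eta)$ for every $\eta>0$. By (A.2), $n\theta=O(1)$ and a union bound, $\max_t\|g_t\|^2/R_t=o_p(1)$. Uniformly in $t$, therefore,
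$$\|x_t-e_t^+\|^2=o_p(R_t),\qquad\|e_t^+\|^2=\{1+o_p(1)\}R_t . \tag{A.6}$$

*Step 2: simplifying the denominators.* Let
$$M=\frac2n\sum_{s<t}\frac{(x_s-x_t)(x_s-x_t)^\top}{R_s+R_t}.$$
By (A.6), $\|x_s-x_t\|^2=\{1+o_p(1)\}(R_s+R_t)$ uniformly over pairs that are not joined. The $o_p(n)$ joined pairs have kernels of norm at most $3$ w.h.p. All the kernels are positive semidefinite, so
$$\|n\hat K-M\|=o_p(1)(1+\|M\|).$$

Put $\hat w(r)=\frac2n\sum_s(r+R_s)^{-1}$. By Lemma A.1, $\hat w(r)\xrightarrow pw(r)$ for each $r\ge0$. The function $\hat w$ is monotone on $[0,1]$, and $r\hat w(r)$ is monotone on $[1,\infty]$. Their limits are continuous and positive, so $\sup_r|\hat w(r)/w(r)-1|=o_p(1)$.

Let $Z$ have rows $\hat w(R_t)^{1/2}x_t^\top$. Expanding the definition of $M$ gives
$$M=Z^\top(I-\Xi)Z,\qquad\Xi_{st}=\frac{2}{n(R_s+R_t)\{\hat w(R_s)\hat w(R_t)\}^{1/2}} .$$
We have $\Xi\succeq0$ because $(R_s+R_t)^{-1}=\int_0^\infty e^{-uR_s}e^{-uR_t}du$. We have $I-\Xi\succeq0$ because it is congruent to a weighted graph Laplacian. Also $\operatorname{Tr}\Xi=n^{-1}\sum_t\{R_t\hat w(R_t)\}^{-1}=O_p(1)$. Hence $J=(I-\Xi)^{1/2}$ satisfies $\|J\|\le1$ and $\|I-J\|_F=O_p(1)$.

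Let $B$ have rows $w(R_t)^{1/2}e_t^{+\top}$, and let $G$ have rows $\{\theta w(R_t)\}^{1/2}f_t^\top\Lambda^{1/2}$. The matrix $BB^\top$ is block diagonal over the components of the graph, with diagonal entries below $2$. Bounding each block by its trace gives $\|B\|^2\le2k$ w.h.p. Symmetry gives $E\|BV\|_F^2\le2mn/p\to0$, and the law of large numbers gives $G^\top G\xrightarrow p\kappa c_\alpha\Lambda$. With Step 1,
$$ZV=G+o_p(1),\qquad ZQ=B+o_p(1).$$
In particular $\|M\|\le C$ w.h.p., and $n\hat K=M+o_p(1)$.

*Step 3: a lower bound for $\lambda_m(M)$.* Fix $\eta>0$. Since $\phi(r)\to2$ as $r\to\infty$, we can choose $\tau_0$ so that w.h.p. $Z_{ti}^2\ge2-\eta$ whenever $t$ hits $i$. Because $k_-<q$,
$$p\,\mathbb P(N_1\ge k_-)\asymp p(n/p)^{k_-}\to\infty .$$
By counting, for any fixed $N\ge m$, w.h.p. at least $N$ diagonal entries of $Z^\top Z$ are at least $k_-(2-\eta)$. The sum of the $N$ largest eigenvalues of $M$ dominates the sum of any $N$ of its diagonal entries. Therefore
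$$m\|M\|+N\lambda_m(M)\ge Nk_-(2-\eta)-\operatorname{Tr}(Z^\top\Xi Z).$$
The trace is $O_p(1)$. Letting $N\to\infty$ and $\eta\to0$ gives
$$\lambda_m(M)\ge2k_--o_p(1). \tag{A.7}$$

*Step 4: the spectral measure of the loadings.* Given the errors, the rows of $G$ are independent and centered. Any $n\times n$ matrix $A$ determined by the errors thus satisfies
$$E(\|AG\|_F^2\mid\epsilon_1,\dots,\epsilon_n)\le C\|A\|_F^2/n. \tag{A.8}$$
In particular $JG=G+o_p(1)$.

Let $\Phi=\operatorname{diag}\{\phi(R_t)\}$ and $\tilde\Phi=JBB^\top J$. The edge count, (A.6) and the bound on $I-J$ give $\|\tilde\Phi-\Phi\|_F^2=o_p(n)$. For fixed $z>2k$, the resolvent identity gives the same bound for $(zI-\tilde\Phi)^{-1}-(zI-\Phi)^{-1}$. By (A.8) and the law of large numbers for uniformly integrable arrays,
$$G^\top(zI-\tilde\Phi)^{-1}G=\theta\sum_t\frac{w(R_t)}{z-\phi(R_t)}\Lambda^{1/2}f_tf_t^\top\Lambda^{1/2}+o_p(1)\xrightarrow p\kappa T(z)\Lambda .$$

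Put $A_1=JZV$ and $A_2=JZQ$. The block of $zI-M$ on the range of $Q$ is positive definite w.h.p. Its Schur complement is
$$\Sigma(z)=z\{I_m-A_1^\top(zI-A_2A_2^\top)^{-1}A_1\}\xrightarrow pz\{I_m-\kappa T(z)\Lambda\}. \tag{A.9}$$

Let $\hat\mu$ be the measure with mass $\|V^\top\hat\xi_i\|^2$ at $n\lambda_i(\hat K)$, for $i\le p$. It has total mass $m$ and is w.h.p. supported in a fixed compact interval. For all large real $z$,
$$\int\frac{\hat\mu(dx)}{z-x}=\operatorname{Tr}\Sigma(z)^{-1}+o_p(1)\xrightarrow ps(z):=\sum_{j=1}^m\frac1{z\{1-\kappa\ell_jT(z)\}} .$$
Hence $\hat\mu$ converges weakly in probability to a measure $\mu$. The function $T$ is analytic off $[0,2]$ and nonreal off the real axis, so $s$ is the Stieltjes transform of $\mu$ throughout the upper half-plane.

On $(2,\infty)$, the measure $\mu$ therefore consists of atoms at the roots of $\kappa\ell_jT(z)=1$. Each $j$ contributes the residue $\omega(z)$ at its root. Dominated convergence gives $T(\mathrm i\eta)\to-ES^{-1}$ as $\eta\downarrow0$, and so
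$$\mu(\{0\})=\sum_j(1+\kappa\ell_jES^{-1})^{-1}>0 .$$
By (A.7), $\Omega\le\hat\mu([1,\infty))\le m-\mu(\{0\})+o_p(1)$ w.h.p. This proves the last assertion of the theorem.

*Step 5: the overlap.* Now exclude the stated values of $\kappa$, and let $r=\#\{j:\kappa\ell_jT(2k)>1\}$. By additivity of inertia, the number of eigenvalues of $M$ above $z>2k$ equals w.h.p. the number of negative eigenvalues of $\Sigma(z)$. Thus (A.9) gives
$$\lambda_j(M)\xrightarrow pz_j\quad(j\le r),\qquad\lambda_{r+1}(M)\le2k+o_p(1).$$
It follows that $\sum_{j\le r}\|V^\top\hat\xi_j\|^2\xrightarrow p\mu((2k,\infty))=\sum_{j\le r}\omega(z_j)$.

By hypothesis, no equation $\kappa\ell_jT(z)=1$ has a root in $[2k_-,2k]$. If $k_-=1$, then $T(2+\mathrm i\eta)\to T(2)$ by dominated convergence, so $s(2+\mathrm i\eta)$ stays bounded and $\mu(\{2\})=0$. In all cases $\mu([2k_-,2k])=0$. By (A.7), for every $\eta>0$, w.h.p.
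$$\sum_{r<j\le m}\|V^\top\hat\xi_j\|^2\le\hat\mu([2k_--\eta,\,2k+\eta]).$$
The portmanteau theorem and $\eta\to0$ show that this sum is $o_p(1)$. ∎

### Proof of Theorem 3.3

Part (i) is Lemma A.4(i), since $m\mathcal D^2=\|\hat QV\|_F^2$.

For (ii), use $\hat L\hat f_t=\hat Py_t$ and orthogonality to write
$$p^{-1}\|\hat L\hat f_t-Lf_t\|^2=\sigma^2\theta^{-1}\big(\|\hat Pe_t\|^2+\|\hat Qg_t\|^2\big). \tag{A.10}$$
Suppose either that $\alpha>1$ and $n\theta\to\infty$, or that $\alpha\le1$ and $n\ge cp\log p$. Lemma A.2(ii), with (A.3) in the first case, gives $\|n^{-1}\sum_su_su_s^\top\|=O_p(\theta+1/p)$. If also $\hat P-P=o_p(1)$, then $n^{-1}\sum_s\|(\hat P-P)u_s\|^2=o_p(\theta+1/p)$. The summands are exchangeable, so the probability that one exceeds a level equals the expected fraction that do. Hence
$$\|(\hat P-P)u_t\|^2=o_p(\theta+1/p). \tag{A.11}$$

*Sufficiency.* Let $\alpha>1$ and $n\theta\to\infty$. Part (i) gives $\hat P-P=o_p(1)$ and $\|\hat Qg_t\|^2=o_p(\theta)$. Also $E\|Pu_t\|^2=m/p=o(\theta)$ and $R_t=O_p(1)$. By (A.11), $\|\hat Pe_t\|^2=o_p(\theta)$, so (A.10) tends to zero.

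*Necessity.* Suppose that (A.10) tends to zero in probability, and put $\tilde f_s=f_s/\max(1,\|f_s\|)$. Bounded convergence and exchangeability give
$$n^{-1}\sum_s\|\hat QV\Lambda_p^{1/2}\tilde f_s\|^2\xrightarrow p0.$$
Since $n^{-1}\sum_s\tilde f_s\tilde f_s^\top$ has a positive definite limit, $\hat QV=o_p(1)$, that is, $\Omega\xrightarrow pm$. If $\alpha>1$, Theorem 3.2 applied along subsequences forces $n/n_\alpha\to\infty$.

If $\alpha\le1$, Theorem 3.1 forces $n\ge cp\log p$, so (A.11) holds. A column $v$ of $V$ has entries $O(p^{-1/2})$. Averaging over the signs of $u_t$ gives $E(v^\top u_t)^4\le3\max_iv_i^4=O(p^{-2})$, while $E(v^\top u_t)^2=1/p$. By the Paley–Zygmund inequality, $\mathbb P(p\|Pu_t\|^2\ge1/2)\ge c$. Since $R_t^{-1}=O_p(1)$ and $\theta\le1/p$, (A.11) shows that $\theta^{-1}\|\hat Pe_t\|^2$ does not tend to zero. This contradicts the convergence of (A.10). ∎

### Proof of Proposition 3.4

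Let $Y$ and $\mathcal E$ be the $n\times p$ matrices of observations and errors, and put $a=(np)^{1/\alpha}$. The stable limit theorem gives $\|\mathcal E\|_F=O_p(a)$, and symmetry gives $E(\|\mathcal EV\|_F^2/\|\mathcal E\|_F^2)=m/p$. Hence
$$\|YV\|_F^2=O_p(np+a^2/p)=o_p(a^2).$$

Take $2m$ blocks of $\mathcal E$ of size $\lfloor n/(2m)\rfloor\times\lfloor p/(2m)\rfloor$, with disjoint rows and disjoint columns. In each block select the entry of largest modulus, which has exact order $a$ in probability. Consider the $2m\times2m$ submatrix with these entries on its diagonal. Its other entries lie outside the blocks, so they are independent of the selection and are $O_p(1)$.

Write $s_j$ for the $j$th singular value. We obtain $a/s_{2m}(\mathcal E)=O_p(1)$, and $s_m(Y)\ge s_{2m}(\mathcal E)$ because $Y-\mathcal E$ has rank at most $m$. Each of the $m$ leading right singular vectors $\xi$ of $Y$ therefore satisfies $\|V^\top\xi\|\le\|YV\|/s_m(Y)=o_p(1)$. ∎

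## References

Bai, J., 2003. Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Baik, J., Ben Arous, G., Péché, S., 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33, 1643–1697.

Bandeira, A.S., 2018. Random Laplacian matrices and convex relaxations. *Foundations of Computational Mathematics* 18, 345–379.

Bandeira, A.S., van Handel, R., 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2479–2506.

Benaych-Georges, F., Nadakuditi, R.R., 2012. The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis* 111, 120–135.

Bocchi, D., Biroli, G., Cammarota, C., Ricci-Tersenghi, F., 2026. Discontinuous BBP transitions. arXiv:2604.27992.

Cen, Z., Yan, H., Cho, H., 2026. Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

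Chen, L., Dolado, J.J., Gonzalo, J., 2021. Quantile factor models. *Econometrica* 89, 875–910.

Choi, K., Marden, J., 1998. A multivariate version of Kendall's τ. *Journal of Nonparametric Statistics* 9, 261–293.

Dembo, A., Zeitouni, O., 1998. *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Ding, Y., Zheng, X., 2024. Sub-Gaussian high-dimensional covariance matrix estimation under elliptical factor model with 2+εth moment. arXiv:2406.18347.

Fan, J., Liu, H., Wang, W., 2018. Large covariance estimation through elliptical factor models. *Annals of Statistics* 46, 1383–1414.

Han, F., Liu, H., 2018. ECA: High-dimensional elliptical component analysis in non-Gaussian distributions. *Journal of the American Statistical Association* 113, 252–268.

He, Y., Kong, X., Yu, L., Zhang, X., 2022. Large-dimensional factor analysis without moment constraints. *Journal of Business & Economic Statistics* 40, 302–312. arXiv:1908.04957.

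Heiny, J., Yao, J., 2022. Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations. *Annals of Statistics* 50, 3249–3280.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Joag-Dev, K., Proschan, F., 1983. Negative association of random variables with applications. *Annals of Statistics* 11, 286–295.

Li, Y., Lin, Z., Liu, Y., Xie, J., Zhao, H., 2026. Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731.

Qiu, J., Li, Z., Yao, J., 2025. Robust estimation for number of factors in high dimensional factor modeling via Spearman correlation matrix. *Journal of the American Statistical Association*. arXiv:2309.00870.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.
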